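\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,microtype}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Value of Withholding Information in Classic Auctions:\\
Sharp Revenue Laws under Costly Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller runs a second-price auction without a reserve among $N$ bidders with i.i.d.\ private values of finite mean. She chooses what each bidder learns about her own value, and bidders may then verify their values at a cost. We first study symmetric policies and equilibria. Under any fixed verification fee $\kappa$ and any prior, no policy beats full disclosure by more than $C_N\kappa$, where the sharp constant $C_N$ decreases from $2$ to $\pi^2/6$. For convex costs and continuous priors supported on an interval, we solve the seller's problem to first order as verification becomes cheap. The first-order value is distribution-free when the support is unbounded. It is approached by diluting a few top values across many almost revealing signals, and with three or more bidders such dilution is necessary. For heavy-tailed priors such as the Pareto and the lognormal, the optimal gain under a fixed fee converges to $\pi^2\kappa/6$ as $N$ grows. Finally, symmetry matters. With two bidders, a fixed fee, and a smooth positive density on a bounded interval, the best asymmetric policy gains order $\sqrt\kappa$ in the seller's preferred equilibrium, and we find the exact constant.
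\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

What is control over information worth to a seller whose bidders can check for themselves, and how should she use it? When bidders cannot check, \citet[henceforth BHMSW]{BHMSW} give the answer for the second-price auction. The seller reveals low values and pools high ones, at a quantile that does not depend on the prior. \citet{Tian} lets bidders verify their values at a cost and shows by example that this policy can lose its optimality. His analysis proves that an optimal experiment exists and characterizes it through infinitely many inequalities. Apart from a binary case in which full disclosure is optimal, it does not say what that experiment looks like or what it earns.

We answer both questions asymptotically, when verification is cheap relative to the stakes. We consider all symmetric experiments and impose no form on the signals. The answer restores a distribution-free law, but the policy behind it is very different from upper pooling.

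The mechanism can be seen in one perturbation. Start from full disclosure and take a bidder whose value is at quantile $q$. Mix into her signal a tiny chance of an enormous value, so that her expected value rises by $\varepsilon$. If she does not verify, the seller gains $\varepsilon$ whenever this bidder is the runner-up. The bidder's benefit from verifying is $\varepsilon$ times her probability of losing, since only then does she miss the enormous value. Each unit of information value that she leaves unexploited therefore yields revenue
\[
\lambda(q)=\Pr(\text{runner-up}\mid\text{lose})
=\frac{(N-1)q^{N-2}(1-q)}{1-q^{N-1}}.
\]
Summing over bidders gives
\begin{equation}\label{eq:CN}
C_N=N\int_0^1\lambda(q)\,dq=\sum_{j\ge1}\frac{N}{j\,(j(N-1)+1)}.
\end{equation}

Our first result turns this heuristic into an exact inequality (Theorem~\ref{thm:bound}). Under a fixed verification fee $\kappa$, no symmetric experiment improves on full disclosure by more than $C_N\kappa$ in symmetric equilibrium. This holds for every fee and every prior with a finite mean. Since $C_N\le2$, the seller's whole informational advantage is worth at most two verification fees, however many bidders there are and however valuable the object is.

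Our second result solves the seller's problem to first order in $\kappa$, for convex costs $\kappa c(e)$ and continuous priors supported on an interval (Theorem~\ref{thm:value}). The optimal gain is $\kappa K\Gamma_N(F)+o(\kappa)$. The cost function enters only through $K=\max_e(1-e)c'(e)$. The factor $\Gamma_N(F)$ is an explicit integral, equal to $C_N$ whenever the support is unbounded. The perturbation above, which we call \emph{tail dilution}, approaches this value. With three or more bidders, every first-order optimal policy must hide top values inside lower signals (Theorem~\ref{thm:structure}). Under quadratic costs, bidders above an explicit cutoff must verify with probability tending to one half.

Our third result holds the cost fixed and lets the market grow (Theorem~\ref{thm:large}). BHMSW emphasize that disclosure design remains valuable in large markets with heavy tails. For Pareto and lognormal values, among others, the gain diverges if bidders cannot verify. If they can, it converges to $\pi^2K\kappa/6$, whatever the tail parameters.

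Our fourth result shows that the symmetry assumed by BHMSW and Tian is a substantive restriction once bidders can verify (Theorem~\ref{thm:asym}). Take two identical bidders, a smooth positive density on a bounded interval, and a fixed fee. By giving the bidders interlaced partitions, the seller gains order $\sqrt\kappa$ in her preferred equilibrium, against order $\kappa$ under symmetry. We prove a matching upper bound, including the constant.

\subsection*{Related Literature}

The model, the convex potential for the verification game, and the interval-pooling formulas in Remark~\ref{rem:uniform} are due to \citet{Tian}. He optimizes over interval-pooling policies for three uniform bidders with quadratic costs, and leaves open whether that class suffices. We find that it captures less than $51\%$ of the optimal gain when costs are small. Without verification, \citet{Board} shows that information lowers revenue with two bidders. \citet{Sorokin} extends BHMSW to bidders who hold exogenous information. \citet{Liu} obtain full surplus extraction when signals may depend on rivals' values, which we exclude.

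Persuasion of receivers who can learn more is studied by \citet{Bizzotto}, \citet{Matyskova}, and \citet{Lukyanov}. In an auction, the return to learning depends on rival bids, which the experiment itself changes. Our upper bounds handle this feedback through a Hardy--Littlewood rearrangement argument applied to bid ranks.

Signals that pool distant states appear in \citet{RayoSegal}, \citet{GoldsteinLeitner}, and \citet{KCW}. In particular, Goldstein and Leitner select the states to be pooled by a gain-to-cost ratio, as we do. \citet{BP} find asymmetric partitions optimal when the mechanism is designed as well. Our interlaced partitions perturb the mutually centered thresholds that \citet{BNS} use in auctions with bounded communication.

Section~2 sets out the model. Sections~3 to~6 prove the four results in order, and Section~7 concludes.

\section{Economic Environment and Verification Equilibrium}

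\subsection{Disclosure, Verification, and Revenue}

There are $N\ge2$ risk-neutral bidders with independent values drawn from a distribution $F$ on $\mathbb R_+$ with finite mean. The auction is second-price with no reserve. An \emph{experiment} is a distribution $\sigma$ over posteriors $\mu$ that averages to $F$. Until Section~\ref{sec:asym}, the seller applies one experiment independently to all bidders. Write $m=m(\mu)$ for the posterior mean.

A bidder who sees $\mu$ privately chooses $e\in[0,1]$, pays $\kappa c(e)$, and learns her value with probability $e$. Otherwise she learns nothing more. She then bids her expected value. Here $\kappa>0$, and $c$ is nondecreasing, convex, and continuously differentiable, with $c(0)=0<c(1)$. The case $c(e)=e$ is a \emph{fixed fee}. Define
\[
K=\max_{0\le e\le1}(1-e)c'(e)>0,
\]
and let $e^*$ be a maximizer. A fixed fee has $K=1$ and $e^*=0$. The quadratic cost $e^2/2$ has $K=1/4$ and $e^*=1/2$.

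Against rival bids with cdf $H$, the value of learning is
\[
A=A(\mu,H)=\int\Phi_H\,d\mu-\Phi_H(m),\qquad
\Phi_H(v)=\int_0^vH(x)^{N-1}dx.
\]
A \emph{symmetric equilibrium} is an effort rule $e(\mu)$ that $\sigma$-almost surely maximizes $eA(\mu,H)-\kappa c(e)$, where
\[
H=H_e=\int\bigl[(1-e(\mu))\delta_{m(\mu)}+e(\mu)\mu\bigr]\sigma(d\mu).
\]

\begin{lemma}[Equilibrium]\label{lem:eq}
Every experiment has a symmetric equilibrium, and all of them have the same bid distribution. In any of them, almost surely,
\begin{equation}\label{eq:foc}
(1-e)A\le\kappa K,\qquad
e<1\ \Rightarrow\ A\le\kappa c'(1),\qquad
A<\kappa c'(e^*)\ \Rightarrow\ e\le e^*.
\end{equation}
\end{lemma}

\begin{proof}
We use the potential of \citet[Section~3.2]{Tian}, in the form
\[
\mathscr P(e)=\kappa\int c(e)\,d\sigma-\frac1N\int_0^\infty(1-H_e^N)\,dx.
\]
Since $1-H_e(x)\le\Pr(v>x)+\Pr(m>x)$, it is finite and continuous on $\{0\le e\le1\}\subset L^2(\sigma)$. It is convex, so it attains its minimum on this weakly compact set. Its derivative at $e$ toward $\tilde e$ is $\int[\kappa c'(e)-A(\mu,H_e)](\tilde e-e)\,d\sigma$. Hence its minimizers are exactly the equilibria. Strict convexity of $z\mapsto z^N$ makes $H$ unique. Finally, $e<1$ implies $A\le\kappa c'(e)$, and $e>0$ implies $A\ge\kappa c'(e)$. These give \eqref{eq:foc}.
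\end{proof}

Revenue is $R_N(H)=\int_0^\infty[1-NH^{N-1}+(N-1)H^N]\,dx$. Let
\[
\omega(q)=(N-1)q^{N-2}(1-q)
\]
be the probability that a bidder of rank $q$ is the runner-up. The gain over full disclosure is
\begin{equation}\label{eq:gain}
\Delta(\sigma)=R_N(H)-R_N(F)=N\int\!\!\int_{H(x)}^{F(x)}\omega(q)\,dq\,dx,
\end{equation}
and the seller's value is $\Delta_N^*(F,\kappa)=\sup_\sigma\Delta(\sigma)\ge0$. Integrals between limits are oriented throughout. Shifting all values changes neither $A$ nor $\Delta$, so our formulas apply to any support that is bounded below.

\subsection{Bid Ranks and Residual Losses}

Fix an equilibrium and a bidder with value $v$ and final bid $b$. Her \emph{rank} is
\[
U=H(b-)+\xi\,[H(b)-H(b-)],
\]
where $\xi$ is uniform on $[0,1]$ and independent of everything else. Then $U$ is uniform, $\E[v-b\mid U]=0$, and for each $x$ the events $\{b>x\}$ and $\{U>H(x)\}$ agree almost surely. Her \emph{residual loss} is
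\[
\ell=\int_b^v\bigl[H(x)^{N-1}-U^{N-1}\bigr]dx\ge0.
\]
It vanishes if verification succeeds. Conditional on $\mu$, $\xi$, and failure, its mean is $A(\mu,H)$. Failure requires $e<1$, so \eqref{eq:foc} yields
\begin{equation}\label{eq:loss}
\E[\ell\mid\mu]=(1-e)A\le\kappa K,\qquad \E[\ell\mid U]\le\kappa c'(1).
\end{equation}

\section{A Distribution-Free Bound on the Gain from Withholding}

Revenue is in general neither concave nor convex in $H$, so a linearization does not bound it. The following inequality takes the place of a linearization.

\begin{lemma}[Rank inequality]\label{lem:rank}
Let $g_x(q)$ be bounded, jointly measurable, and nondecreasing in $q$. Then
\[
\frac{\Delta(\sigma)}N+\int\!\!\int_{H(x)}^{F(x)}[g_x(q)-\omega(q)]\,dq\,dx
\le\E\int_b^v[\omega(U)-g_x(U)]\,dx.
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $p=F(x)$. The events $\{U>p\}$ and $\{v>x\}$ are equally likely, so
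\[
\E\bigl[g_x(U)(\one\{U>p\}-\one\{v>x\})\bigr]
=\E\bigl[(g_x(U)-g_x(p))(\one\{U>p\}-\one\{v>x\})\bigr]\ge0.
\]
The sign holds because the last integrand is nonnegative. Therefore
\[
\int_{H(x)}^{F(x)}g_x(q)\,dq
=\E\bigl[g_x(U)(\one\{b>x\}-\one\{U>p\})\bigr]
\le\E\bigl[g_x(U)(\one\{b>x\}-\one\{v>x\})\bigr].
\]
Integrate over $x$, using $\E|v-b|<\infty$. By \eqref{eq:gain}, the left side becomes the left side of the lemma. The right side becomes $-\E\int_b^vg_x(U)\,dx$. Adding $\E[\omega(U)(v-b)]=0$ completes the proof.
\end{proof}

\begin{theorem}[Distribution-free bound]\label{thm:bound}
For every $N\ge2$, every prior with finite mean, every $\kappa>0$, and every experiment, each symmetric equilibrium satisfies
\begin{equation}\label{eq:bound}
\Delta(\sigma)+\frac12\int\bigl(H^{N-1}-F^{N-1}\bigr)^2dx
\le N\,\E[\lambda(U)\ell]\le\kappa\min\{C_Nc'(1),\,NK\}.
\end{equation}
The constants $C_N$ decrease from $C_2=2$ to the limit $\pi^2/6$. In particular, under a fixed fee, $\Delta_N^*(F,\kappa)\le C_N\kappa\le2\kappa$.
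\end{theorem}

\begin{proof}
The function $\lambda(q)=(N-1)/\sum_{j=0}^{N-2}q^{-j}$ is nondecreasing, with $\lambda(1)=1$. Apply Lemma~\ref{lem:rank} with
\[
g_x(q)=\lambda(q)\bigl[1-H(x)^{N-1}\bigr].
\]
Then $g_x(q)-\omega(q)=\lambda(q)[q^{N-1}-H(x)^{N-1}]$, so the right side of the lemma is $\E[\lambda(U)\ell]$. In the variable $z=q^{N-1}$,
\begin{equation}\label{eq:z}
N\lambda(q)\,dq=\frac{N(1-q)}{1-q^{N-1}}\,dz\ge dz.
\end{equation}
Hence $N\int_{H(x)}^{F(x)}(g_x-\omega)\,dq\ge\frac12[F(x)^{N-1}-H(x)^{N-1}]^2$. This proves the first inequality. The second follows from \eqref{eq:loss}, the uniformity of $U$, and $0\le\lambda\le1$.

Expanding $1/(1-q^{N-1})$ geometrically gives the series in \eqref{eq:CN}. Its $j$th term is $1/[j(j-(j-1)/N)]$. This equals $2/[j(j+1)]$ at $N=2$ and decreases to $1/j^2$.
\end{proof}

Each of the $N$ bidders may forgo information worth a full fee, yet the seller collects at most two fees in total. The reason is that a low-ranked bidder often loses but rarely sets the price, so her ignorance earns the seller little. Inequality \eqref{eq:bound} also shows that any profitable policy keeps the bid distribution close to the prior when verification is cheap.

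\section{Optimal Disclosure When Verification Is Cheap}

\subsection{Tail Dilution}

We treat cheap verification and large markets in a common framework. Express the runner-up probability as a function of the winning probability $z=q^{N-1}$:
\[
w_N(z)=\omega\bigl(z^{1/(N-1)}\bigr)=(N-1)\bigl(z^{(N-2)/(N-1)}-z\bigr).
\]
This function is concave, and strictly so for $N\ge3$.

\begin{definition}[Vanishing-Cost Sequence]
Let $W$ be a continuous cdf that is strictly increasing on $X=\{0<W<1\}$. Let $w$ be continuous and concave on $[0,1]$, continuously differentiable on $(0,1]$, and zero at $1$. Let $\tau$ be an atomless measure on $X$ that charges every open subinterval. A sequence of markets $(N,F,\kappa)$ with a common $c$ is a \emph{vanishing-cost sequence} with limit $(W,w,\tau)$ if $\kappa\to0$,
\[
F^{N-1}\to W\ \text{ and }\ w_N\to w\ \text{ uniformly},\qquad
N[1-F(x)]\to\tau((x,\infty))<\infty\ \text{ for }x\in X.
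\]
\end{definition}

The leading example fixes $N$ and a continuous $F$ supported on an interval, with $(W,w,\tau)=(F^{N-1},w_N,NF)$. Put $M=\sup X\le\infty$. For $x<y$ in $X$, define
\[
L(x,y)=\int_x^y[W(t)-W(x)]\,dt,\qquad
B(x,y)=\int_x^y[w(W(x))-w(W(t))]\,dt.
\]
When a bidder with value $y$ bids $x$, her loss is $L$ and the seller's marginal gain is $B$. Their ratio is
\begin{equation}\label{eq:beta}
\beta(x,y)=\frac{B(x,y)}{L(x,y)}
=\frac{\int_x^y-w'(W(t))\,(y-t)\,dW(t)}{\int_x^y(y-t)\,dW(t)}.
\end{equation}
We extend it continuously by $\beta(x,x)=-w'(W(x))$.

The last expression in \eqref{eq:beta} shows that $\beta$ is nondecreasing in $x$. The ratio $B/L$ is also an average, with weights $W(t)-W(x)$, of the slopes $[w(W(x))-w(W(t))]/[W(t)-W(x)]$. These are nondecreasing in $t$. Thus $\beta$ is nondecreasing in $y$, and strictly increasing if $w$ is strictly concave. The best values to hide are therefore the highest ones. Let
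\begin{equation}\label{eq:gamma}
\gamma(x)=\lim_{y\uparrow M}\beta(x,y)=
\begin{cases}
B(x,M)/L(x,M),&M<\infty,\\[2pt]
w(W(x))/[1-W(x)],&M=\infty.
\end{cases}
\end{equation}
This function is continuous and nondecreasing on $X$.

\begin{definition}[Tail-Dilution Experiment]
Fix $x_0<x_1<y_0<y_1$ in $X$ and $0<a<c'(e^*)$. Let $\nu$ be $F$ conditioned on $[y_0,y_1]$. For $x\in[x_0,x_1]$, set
\[
\theta(x)=\frac{a\kappa}{\int L(x,v)\,\nu(dv)},\qquad
\mu_x=\frac{\delta_x+\theta(x)\nu}{1+\theta(x)}.
\]
The \emph{tail-dilution experiment} induces $\mu_x$ with probability $(1+\theta(x))F(dx)$ and fully reveals the remaining prior mass.
\end{definition}

Along a vanishing-cost sequence, $\theta=O(\kappa)$ uniformly. The experiment takes mass $O(\kappa/N)$ from $[y_0,y_1]$, which holds mass of order $1/N$. It is therefore eventually Bayes plausible.

\begin{lemma}[Revenue from tail dilution]\label{lem:dilution}
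If $\beta(x_0,y_0)\ge0$, then along a vanishing-cost sequence tail dilution satisfies
\[
\liminf\frac{\Delta}{\kappa}\ge(1-e^*)\,a\int_{x_0}^{x_1}\beta(x,y_0)\,\tau(dx).
\]
\end{lemma}

\begin{proof}
Whatever the efforts, $b\ne v$ in only two cases. Either $v\in[x_0,x_1]$ and $0<b-v=O(\kappa)$, or $v$ is a diluted tail value, which has probability $O(\kappa/N)$. Since $\tau$ is atomless, $N\sup|H-F|\to0$. Hence $H^{N-1}\to W$ uniformly.

Let measurable functions $u_n$ converge uniformly on $[x_0,y_1]$ to a continuous $u$, and let $I_n$ be a primitive of $u_n$. The mean $m$ of $\mu_x$ satisfies $(1+\theta)(m-x)=\theta\int(v-x)\,d\nu$. Consequently, uniformly in $x$,
\begin{align}
(1+\theta)\Bigl[\int I_n\,d\mu_x-I_n(m)\Bigr]
&=\theta\int\!\!\int_x^vu_n(t)\,dt\,\nu(dv)-(1+\theta)\int_x^mu_n(t)\,dt\notag\\
&=\theta\Bigl\{\int\!\!\int_x^v[u(t)-u(x)]\,dt\,\nu(dv)+o(1)\Bigr\}.\label{eq:expand}
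\end{align}
Taking $u_n=H^{N-1}$ gives $A(\mu_x,H)/\kappa\to a$ uniformly. By \eqref{eq:foc}, eventually $e(\mu_x)\le e^*$.

Next let $u_n(t)$ be the average of $\omega$ between $H(t)$ and $F(t)$. It converges uniformly to $w(W(t))$. By \eqref{eq:gain}, $\Delta=N\int u_n(F-H)\,dt=N\,\E[I_n(b)-I_n(v)]$. Thus \eqref{eq:expand} gives
\[
\Delta=N\int_{x_0}^{x_1}(1-e(\mu_x))\,\theta(x)\int B(x,v)\,\nu(dv)\,F(dx)+o(\kappa).
\]
Monotonicity of $\beta$ implies $\theta(x)\int B(x,v)\,d\nu\ge a\kappa\beta(x,y_0)\ge0$. The claim follows because $NF$ converges weakly to $\tau$ on $[x_0,x_1]$.
\end{proof}

The next lemma applies to arbitrary experiments.

\begin{lemma}[Concentration]\label{lem:conc}
Along a vanishing-cost sequence, take any experiments with $\Delta\ge0$. Then $H^{N-1}\to W$ uniformly. Moreover, for each $\eta>0$,
\[
\mu\bigl(|W(v)-W(m)|>\eta\bigr)=O(\kappa),
\]
uniformly over almost all posteriors with $e(\mu)<1$.
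\end{lemma}

\begin{proof}
By \eqref{eq:bound}, $H^{N-1}\to W$ in $L^2$ on bounded sets. These functions are cdfs and $W$ is continuous, so the convergence is uniform.

Choose $\eta'>0$ such that $|t-v|\le\eta'$ implies $|W(t)-W(v)|\le\eta/2$. The value $A$ is the $\mu$-expectation of $\int_m^v[H(t)^{N-1}-H(m)^{N-1}]\,dt\ge0$. Suppose that $\sup|H^{N-1}-W|\le\eta/8$ and $|W(v)-W(m)|>\eta$. Then the part of this integral within distance $\eta'$ of $v$ is at least $\eta\eta'/4$. Markov's inequality and $A\le\kappa c'(1)$ finish the proof.
\end{proof}

\subsection{The Seller's Value and the Structure of Optimal Policies}

Now fix $N$ and $F$, so that $W=F^{N-1}$ and $w=w_N$. Write
\[
\rho(q)=-w_N'(q^{N-1})=N-1-\frac{N-2}q.
\]
By \eqref{eq:beta}, $\rho(F(x))\le\beta(x,y)\le\gamma(x)\le1$. In particular, $\gamma$ is positive near $M$. Define the cutoff $x^*=\inf\{x\in X:\gamma(x)>0\}$ and the constant
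\[
\Gamma_N(F)=N\int\gamma(x)_+\,F(dx).
\]

\begin{theorem}[First-order solution of the disclosure problem]\label{thm:value}
Let $N\ge2$, and let $F$ be continuous, with finite mean and with support an interval. Then
\[
\lim_{\kappa\to0}\frac{\Delta_N^*(F,\kappa)}\kappa=K\,\Gamma_N(F).
\]
For every $\varepsilon>0$, some tail-dilution parameters, independent of $\kappa$, give $\Delta\ge(K\Gamma_N(F)-\varepsilon)\kappa$ for all small $\kappa$. If the support is unbounded or $N=2$, then $\Gamma_N(F)=C_N$. In particular, the fixed-fee bound $C_N\kappa$ of Theorem~\ref{thm:bound} is sharp for every $N$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $x^*<x_0<x_1<M$. For $y_0$ near $M$ we have $\beta(x_0,y_0)>0$, so Lemma~\ref{lem:dilution} applies. Let $y_0\uparrow M$, and then let $x_0\downarrow x^*$, $x_1\uparrow M$, and $a\uparrow c'(e^*)$. By monotone convergence, the bound in that lemma tends to $K\Gamma_N(F)$.

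\emph{Upper bound.} Take any experiments with $\Delta\ge0$ as $\kappa\to0$. By Lemma~\ref{lem:conc}, $\delta=\sup|H-F|\to0$. Apply Lemma~\ref{lem:rank} with
\[
g_x(q)=\omega(H(x))+\int_{H(x)}^q\omega'(s)_+\,\one\{|s-H(x)|\le\delta\}\,ds.
\]
For $|q-H(x)|\le\delta$ we have $[g_x(q)-\omega(q)][q-H(x)]\ge0$. The double integral in that lemma is therefore nonnegative, and
\[
\Delta\le N\,\E[Y],\qquad Y=\int_b^v[\omega(U)-g_x(U)]\,dx.
\]
Since $F$ is atomless, $b$ and $v$ lie in $X$ almost surely. Write $b\vee v=\max\{b,v\}$. We claim that for each $\varepsilon>0$ and all small $\kappa$,
\begin{equation}\label{eq:pointwise}
Y\le\bigl[\beta(b,b\vee v)_++\varepsilon\bigr]\ell\quad\text{almost surely.}
\end{equation}

Choose $\eta\in(0,1)$ so that $\rho_+$ varies by at most $\varepsilon$ on intervals of length $2\eta$, and assume $\delta\le\eta$. First suppose $F(v)\le F(b)+\eta$. We have
\[
Y=\int_b^v\!\!\int_U^{H(x)}\bigl[-\omega'(s)+\omega'(s)_+\one\{|s-H(x)|\le\delta\}\bigr]ds\,dx.
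\]
The two integrals have the same orientation. The bracket is at most $(-\omega'(s))_+=\rho(s)_+(N-1)s^{N-2}$, and $s\le H(b\vee v)\le F(b)+2\eta$. Hence $Y\le[\rho(F(b))_++\varepsilon]\ell$, which implies \eqref{eq:pointwise}.

Next suppose $F(v)>F(b)+\eta$. Since $|U-F(b)|\le\delta$ and $g_x(U)=\omega(F(x))+O(\delta)$,
\[
|Y-B(b,v)|+|\ell-L(b,v)|\le C\delta\,(v-b),
\]
where $C$ depends only on $N$. Define $b'\in(b,v)$ by $F(b')=F(b)+\eta/2$. Convexity of $L(b,\cdot)$ gives
\[
\frac{L(b,v)}{v-b}\ge\frac{L(b,b')}{b'-b}.
\]
The right side is continuous and positive on the compact part of the support where $F(b)\le1-\eta$, so it is bounded away from zero. Also $|B(b,v)|\le v-b$. It follows that $Y/\ell=\beta(b,v)+O(\delta)$ uniformly, which proves \eqref{eq:pointwise}.

Because $\E[\ell]\le\kappa K$, we obtain
\begin{align}
\Delta/N&\le\E[\beta(b,b\vee v)_+\,\ell]+o(\kappa)\notag\\
&\le\E[\gamma(b)_+\,\ell]+o(\kappa)
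=\E[\gamma(m)_+(1-e)A]+o(\kappa)\label{eq:chain1}\\
&=\E[\gamma(v)_+(1-e)A]+o(\kappa)\notag\\
&\le\kappa K\,\E[\gamma(v)_+]+o(\kappa).\label{eq:chain2}
\end{align}
To replace $m$ by $v$ we used Lemma~\ref{lem:conc} and $0\le(1-e)A\le\kappa K$. This is legitimate because $\gamma_+$ is a bounded, monotone, continuous function of $W$, and hence a uniformly continuous one. The upper bound follows.

Finally, if $M=\infty$, then \eqref{eq:gamma} gives $\gamma=\lambda(F)$. If $N=2$, then $\gamma=\lambda=1$. In both cases $\Gamma_N(F)=C_N$.
\end{proof}

The factor $K$ solves a monopoly problem. Leaving more uncertainty raises the gain from each bidder who stays uninformed, in proportion to $A=\kappa c'(e)$. It also lowers the fraction $1-e$ who stay uninformed.

Call a family of experiments \emph{first-order optimal} if $\Delta/\kappa\to K\Gamma_N(F)$. Exact optimizers, when they exist, form such a family. The next theorem shows that the main features of tail dilution are unavoidable.

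\begin{theorem}[Necessary structure]\label{thm:structure}
Under the hypotheses of Theorem~\ref{thm:value}, every first-order optimal family has the following properties as $\kappa\to0$.
\begin{enumerate}
\item Bids are almost accurate: $F(b)-F(v)\to0$ in probability.
\item Conditional on $v>x^*$, we have $(1-e)A/\kappa\to K$ in probability. If $e^*$ is the unique maximizer of $(1-e)c'(e)$, then $e\to e^*$ in the same sense.
\item If $N\ge3$, the residual loss at bids above $x^*$ comes from top values. For all $x^*<x<y<M$,
\[
\frac{\E[\ell;\ x\le b\le y]}\kappa\to K[F(y)-F(x)]>0,\qquad
\frac{\E[\ell;\ x\le b\le y,\ v\le y]}\kappa\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma~\ref{lem:conc}. First-order optimality forces the slack in \eqref{eq:chain1} and \eqref{eq:chain2} to be $o(\kappa)$. From \eqref{eq:chain2},
\[
\E\bigl[\gamma(v)_+\,(K-(1-e)A/\kappa)\bigr]\to0.
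\]
The integrand is nonnegative, and $(1-e)A/\kappa\le(1-e)c'(e)\le K$. This gives (2).

For (3), Lemma~\ref{lem:conc} and continuity of $F$ give
\[
\E[\ell;\ x\le b\le y]=\E[(1-e)A;\ x\le m\le y]=\E[(1-e)A;\ x\le v\le y]+o(\kappa).
\]
Part (2) then yields the first limit. For $N\ge3$, the function $\gamma(b)-\beta(b,y)_+$ is continuous and strictly positive on $[x,y]$. The slack in \eqref{eq:chain1} is at least its minimum times $\E[\ell;\ x\le b\le y,\ v\le y]$. This yields the second limit.
\end{proof}

Without verification, the seller pools high values with one another. With cheap verification, each signal can carry only a small amount of unexploited information. The seller therefore uses many signals and loads each with the values that earn the most per unit of residual loss.

\begin{remark}[Three uniform bidders]\label{rem:uniform}
Let $N=3$, let $F$ be uniform on $[0,1]$, and let $c(e)=e^2/2$. Then $\gamma(x)=(4x-1)/(2x+1)$ and $x^*=1/4$, so
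\[
\Delta_3^*(F,\kappa)\sim\tfrac98(1-\log2)\,\kappa.
\]
By \citet[Section~6.2]{Tian}, the gains from disjoint pooled intervals add. A pool with width $d$, midpoint $m$, and effort $e<1$ has $\kappa e=md^2(3-2e)/12$ and gains
\[
\frac{(2m-1)d^3}4(1-e)(2-e)
=3\kappa d\Bigl(2-\frac1m\Bigr)\frac{e(1-e)(2-e)}{3-2e}.
\]
The last fraction is below $0.19$ on $[0,1]$. A profitable pool has $e<1$, $m>1/2$, and hence $d^2\le24\kappa$. Summing over pools bounds the gain by $[0.57(1-\log2)+o(1)]\kappa$, which is eventually less than $51\%$ of the optimum. A single upper pool gains only $O(\kappa^{3/2})$.
\end{remark}

\section{Large Markets}

With heavy tails, the gaps between the highest values grow with $N$. Any fixed verification cost then becomes small relative to the stakes. We assume that there are constants $s_N\to\infty$ and $d_N$ such that
\begin{equation}\label{eq:evt}
F(d_N+s_Nx)^N\to W(x),
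\end{equation}
where $W$ is a Fr\'echet or Gumbel cdf. This covers regularly varying tails with exponent above one, as well as the lognormal distribution \citep{Resnick}.

\begin{theorem}[Large-market law]\label{thm:large}
Let $F$ have finite mean and satisfy \eqref{eq:evt} with $s_N\to\infty$. For every fixed $\kappa>0$,
\[
\lim_{N\to\infty}\Delta_N^*(F,\kappa)=\frac{\pi^2}6K\kappa.
\]
Tail dilution, applied to the normalized values $(v-d_N)/s_N$, comes arbitrarily close to this limit.
\end{theorem}

\begin{proof}
Normalize values and replace $\kappa$ by $\kappa_N=\kappa/s_N$. Equilibrium efforts and the ratio of gain to cost are unchanged. The normalized markets form a vanishing-cost sequence with $M=\infty$, $w(z)=-z\log z$, and $d\tau=dW/W$. The convergence $w_N\downarrow w$ is uniform by Dini's theorem. By \eqref{eq:gamma}, $\gamma=\Lambda(W)$, where $\Lambda(z)=-z\log z/(1-z)$. Hence
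\[
\int\gamma\,d\tau=\int_0^1\frac{-\log z}{1-z}\,dz=\frac{\pi^2}6.
\]
Lemma~\ref{lem:dilution} gives the lower bound exactly as in Theorem~\ref{thm:value}.

For the upper bound, take experiments with $\Delta\ge0$ and use $\Delta\le N\E[\lambda(U)\ell]$. Put $Z=U^{N-1}$ and fix $\zeta\in(0,1/3)$. By \eqref{eq:loss}, \eqref{eq:z}, and $N(1-z^{1/(N-1)})\le-2\log z$,
\begin{equation}\label{eq:low}
N\E[\lambda(U)\ell;\ Z\le3\zeta]\le2\kappa_Nc'(1)\int_0^{3\zeta}\frac{-\log z}{1-z}\,dz.
\end{equation}

Choose a continuous $\varphi$ with $0\le\varphi\le\Lambda$, equal to $0$ on $[0,\zeta]$ and to $\Lambda$ on $[2\zeta,1]$. The monotone functions $z\mapsto\lambda(z^{1/(N-1)})$ converge pointwise, and hence uniformly, on $[3\zeta,1]$ to the positive continuous function $\Lambda$. By Lemma~\ref{lem:conc}, $Z-W(b)\to0$ uniformly. Thus $\lambda(U)\le(1+o(1))\varphi(W(b))$ on $\{Z>3\zeta\}$, and \eqref{eq:loss} gives
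\[
N\E[\lambda(U)\ell;\ Z>3\zeta]\le(1+o(1))\,\kappa_NK\,N\E[\varphi(W(m));\ e<1].
\]
For $0<\eta<\zeta$, let $\varphi^\eta(z)$ be the maximum of $\varphi$ within distance $\eta$ of $z$. By Lemma~\ref{lem:conc}, $(1-o(1))\varphi(W(m))\le\int\varphi^\eta(W)\,d\mu$ whenever $e<1$. Bayes plausibility then yields
\[
\limsup N\E[\varphi(W(m));\ e<1]\le\lim N\E[\varphi^\eta(W(v))]
=\int_0^1\varphi^\eta(z)\frac{dz}z.
\]
As $\eta\downarrow0$, the right side tends to $\int_0^1\varphi(z)\,dz/z\le\pi^2/6$. Add \eqref{eq:low}, divide by $\kappa_N$, and let $\zeta\downarrow0$.
\end{proof}

If bidders cannot verify, the seller can reproduce any of these final-bid distributions directly. Her gain is then at least $\Delta_N^*(F,\kappa)$ for every $\kappa$, so it diverges with $N$. Verification at any finite cost replaces this divergent gain with a constant that does not depend on the prior.

\section{Asymmetric Disclosure with Two Bidders}\label{sec:asym}

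Let $N=2$, and allow the seller to give the bidders different experiments. Signals remain independent, and each concerns only the recipient's value. In equilibrium, bidder $i$ best responds to the final-bid cdf $H_j$ of her rival. Let $\Delta^{\rm as}(F,\kappa)$ be the supremum, over pairs of experiments and their equilibria, of revenue minus $R_2(F)$.

Without verification this freedom is worthless. The expected lower bid cannot exceed the prior mean, and disclosing nothing attains it. With verification, asymmetry has a use: a bidder does not value learning within an interval that contains no rival bid.

\begin{theorem}[Square-root law]\label{thm:asym}
Let $N=2$, and let $F$ have a positive, twice continuously differentiable density $f$ on $[0,M]$, with $M<\infty$. Define
\[
\Theta(F)=\frac{2\sqrt2}3\int_0^Mf(x)^{2/3}
\min\Bigl\{\int_0^xf^{5/6},\ \int_x^Mf^{5/6}\Bigr\}dx.
\]
Then
\[
\Theta(F)\sqrt{c'(0)}\le\liminf_{\kappa\to0}\frac{\Delta^{\rm as}(F,\kappa)}{\sqrt\kappa}
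\le\limsup_{\kappa\to0}\frac{\Delta^{\rm as}(F,\kappa)}{\sqrt\kappa}\le\Theta(F)\sqrt{c'(1)}.
\]
Under a fixed fee, therefore, $\Delta^{\rm as}(F,\kappa)\sim\Theta(F)\sqrt\kappa$, whereas $\Delta_2^*(F,\kappa)\sim2\kappa$.
\end{theorem}

\begin{proof}
For a posterior $\mu$, let
\[
D_\mu(x)=\int(x-v)_+\,d\mu-(x-m)_+=\int(v-x)_+\,d\mu-(m-x)_+\ge0.
\]
Then $A(\mu,H_j)=\int D_\mu\,dH_j$. Put $u_i=F-H_i$ and
\[
D_i(x)=\int_0^xu_i(t)\,dt=\E[(1-e_i)D_{\mu_i}(x)].
\]
This function is nonnegative and vanishes outside $(0,M)$. Revenue is $\int(1-H_1)(1-H_2)\,dx$, so integration by parts gives
\begin{equation}\label{eq:asgain}
\Delta=\int D_1\,dF+\int D_2\,dH_1=\int D_2\,dF+\int D_1\,dH_2.
\end{equation}
Let $\bar x$ be the median of the measure $f^{5/6}dx$.

\medskip
\emph{Step 1: Interlaced partitions.} The lower bound is trivial if $c'(0)=0$, so let $k=\kappa c'(0)>0$. Choose a continuous $s$ with $\max|s|<1$, positive on $[0,\bar x)$ and negative on $(\bar x,M]$, such that $\int_0^Msf^{5/6}=0$. Define
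\begin{equation}\label{eq:P}
P(x)=4\sqrt2\,f(x)^{-4/3}\int_0^xsf^{5/6},\qquad\text{so that}\qquad
\frac{P'}4+\frac{f'P}{3f}=s\sqrt{2/f}.
\end{equation}
The function $P$ is positive on $(0,M)$ and has simple zeros at both ends. Hence $S=\int_0^MP^{-1/2}$ is finite. Let $T:[0,S]\to[0,M]$ be the inverse of $x\mapsto\int_0^xP^{-1/2}$. Then $T'=\sqrt{P(T)}$ and $T''=P'(T)/2$. Even reflection at $0$ and $S$ extends $T$ to a $C^2$ function.

Put $J=\lceil Sk^{-1/4}\rceil$, $h=S/J$, and $t_n=T((n-\frac12)h)$ for $0\le n\le J+1$. Thus $t_0=t_1$ and $t_J=t_{J+1}$. Consider the cells $[t_{n-1},t_{n+1}]$ for $1\le n\le J$. The odd cells partition $[t_1,t_J]$, and so do the even cells. Tell bidder 1 which odd cell contains her value, and tell bidder 2 which even cell contains hers. Reveal values outside $[t_1,t_J]$.

Let $p_n$, $m_n$, and $r_n$ be the mass, mean, and half-width of cell $n$. Uniformly in $n$, its midpoint is $t_n+h^2P'(t_n)/4+o(h^2)$, and $r_n^2=h^2P(t_n)+o(h^2)$. Its mean minus its midpoint is $r_n^2f'(t_n)/(3f(t_n))+o(h^2)$. By \eqref{eq:P},
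\[
m_n=t_n+h^2s(t_n)\sqrt{2/f(t_n)}+o(h^2).
\]
Suppose the rival never verifies. Her only possible bids in the interior of cell $n$ are $m_{n-1}$ and $m_{n+1}$. With $p_0=p_{J+1}=0$, the value of learning in that cell satisfies
\begin{align*}
A_n&\le\frac{f(t_n)+o(1)}{2p_n}
\Bigl[p_{n-1}(m_{n-1}-t_{n-1})_+^2+p_{n+1}(t_{n+1}-m_{n+1})_+^2\Bigr]\\
&=h^4\Bigl[\frac{p_{n-1}}{p_n}\bigl(s(t_n)+o(1)\bigr)_+^2
+\frac{p_{n+1}}{p_n}\bigl(-s(t_n)+o(1)\bigr)_+^2\Bigr].
\end{align*}
On a fixed neighborhood of $0$, $s$ is bounded away from zero and $T$ is convex. There the second term vanishes and the cells widen, so $p_{n-1}/p_n\le1+o(1)$. The mirror argument applies near $M$. Elsewhere $T'$ is bounded away from zero, so both mass ratios tend to one. Hence $A_n\le h^4(\max s^2+o(1))<k$ for small $\kappa$, and zero verification is an equilibrium.

Since $\int D_\mu\,dx$ is half the variance of $\mu$, equation \eqref{eq:asgain} gives
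\[
\Delta\ge\int D_1\,dF=\sum_{n\text{ odd}}(f(t_n)+o(1))\,p_n\frac{r_n^2}6
=\frac{\sqrt k}6\Bigl[\int_0^Mf^2P\,dx+o(1)\Bigr].
\]
Let $s$ tend to $\operatorname{sign}(\bar x-x)$ through odd functions of $\int_x^{\bar x}f^{5/6}$. Then $\frac16\int f^2P\to\Theta(F)$, which proves the lower bound.

\medskip
\emph{Step 2: Bid distributions converge to the prior.} Now put $k=\kappa c'(1)$, and take any experiments and equilibria with $\kappa\to0$. Since $A\le k$ whenever $e<1$,
\begin{equation}\label{eq:regret}
0\le\int D_i\,dH_j\le k\qquad(i\ne j).
\end{equation}
We claim that $\delta=\max_i\sup|u_i|\to0$. Pass to weak limits of $H_1$ and $H_2$, keeping the notation. The functions $D_i$ converge uniformly, so in the limit $D_i$ vanishes on the support of $H_j$. It suffices to show that $D_1=D_2=0$.

Suppose that $D_1>0$ on a maximal open interval $(z_2,z_0)$. Then $H_2$ has no mass there. Since $D_i''=f\,dx-dH_i$, the nonnegative function $D_2$ is strictly convex on this interval and has at most one zero in it. The measure $H_1$ must charge the interval, since otherwise $D_1$ would be convex with zero boundary values. Hence $H_1$ restricted to $(z_2,z_0)$ is a single atom, located at the zero $z_1$ of $D_2$.

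The derivative of $D_1\ge0$ can jump only downward, so both one-sided derivatives vanish at every zero of $D_1$. Thus $H_1$ and $F$ have the same mass and first moment on $(z_2,z_0)$. That is, $z_1=\E[v\mid z_2<v<z_0]$.

By strict convexity, $D_2>0$ on $[z_2,z_1)$. So $z_2$ lies in a maximal interval $(z_3,z_1)$ on which $D_2>0$. The same argument with the bidders exchanged gives $z_2=\E[v\mid z_3<v<z_1]$. Continuing, we obtain an infinite strictly decreasing sequence in $[0,M]$ with
\[
z_n=\E[v\mid z_{n+1}<v<z_{n-1}].
\]
The gaps $g_n=z_{n-1}-z_n$ are summable. Because $f$ is positive and Lipschitz, $|g_{n+1}-g_n|\le C(g_n+g_{n+1})^2$ for some constant $C$. Hence $g_{n+1}\ge g_n(1-4Cg_n)$. Summability makes the tail product of these factors positive, which contradicts $g_n\to0$.

\medskip
\emph{Step 3: An expression for the gain.} Let $Q=\frac12\int(D_1+D_2)\,dF$. By \eqref{eq:asgain} and \eqref{eq:regret}, $\Delta=Q+O(k)$. Define
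\[
\phi(x)=\tfrac13f(x)^{-2/3}\int_x^{\bar x}f^{2/3},\qquad\text{so that}\qquad
\tfrac32\phi'f+\phi f'=-\tfrac12f.
\]
Let $\bar u_i$ be the average of the left and right limits of $u_i$. The product rule for functions of bounded variation gives
\[
d(u_1u_2)=f(u_1+u_2)\,dx-\bar u_1\,dH_2-\bar u_2\,dH_1.
\]
Multiply by $\phi$ and integrate by parts:
\[
\Sigma:=\int\phi\,(\bar u_1\,dH_2+\bar u_2\,dH_1)
=\int\phi'u_1u_2\,dx-\int(\phi f)'(D_1+D_2)\,dx.
\]
Another integration by parts gives, for $i\ne j$,
\[
\int\phi'D_i\,dH_j=\int\phi'fD_i\,dx+\int\phi'u_1u_2\,dx+\int\phi''D_iu_j\,dx.
\]
The left side is $O(k)$ and the last term is $O(\delta Q)$. Average over $i$ and substitute for $\int\phi'u_1u_2\,dx$:
\begin{equation}\label{eq:Sigma}
\Sigma=-\int\bigl(\tfrac32\phi'f+\phi f'\bigr)(D_1+D_2)\,dx+O(k+\delta Q)=Q+O(k+\delta Q).
\end{equation}

\medskip
\emph{Step 4: Bounding $\Sigma$.} Fix $\eta>0$. As before, a superscript $\eta$ denotes the maximum of a function within distance $\eta$. For bidder $i$, let
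\[
\widetilde D_i(x)=\E\bigl[(1-e)D_\mu(x);\ |m-x|\le\eta\bigr].
\]
Suppose the event $\{v<x\le b,\ b-v\le\eta\}$ has probability $p$. The density bound shows that the expectation of $x-v$ over this event is at least $p^2/(2f^\eta(x))$. That expectation is at most $\widetilde D_i(x)$, since on the event verification has failed and $x\le m\le x+\eta$. The same holds for $\{b\le x<v,\ v-b\le\eta\}$, with $v-x$ in place of $x-v$. Since $-\Pr(b\le x<v)\le\bar u_i(x)\le\Pr(v<x\le b)$, we get
\[
|\bar u_i|\le\sqrt{2f^\eta\widetilde D_i}+\Pr(|v-b|>\eta)
\le\sqrt{2kf^\eta}\;\frac{1+\widetilde D_i/k}2+O(k).
\]
Here $\Pr(|v-b|>\eta)=O(k)$ by Step 2 and the Markov argument in Lemma~\ref{lem:conc}. With $\chi=|\phi|\sqrt{f^\eta}$,
\[
\int\chi\widetilde D_i\,dH_j\le\E[\chi^\eta(m)(1-e)A]\le k\int\chi^\eta\,dH_i.
\]
Summing over the two bidders and using Step 2 gives
\[
\limsup\Sigma/\sqrt k\le\sqrt2\int(\chi+\chi^\eta)\,dF.
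\]
As $\eta\downarrow0$, the right side tends to $2\sqrt2\int|\phi|f^{3/2}dx$, which equals $\Theta(F)$ by Fubini's theorem. Together with \eqref{eq:Sigma} and $\delta\to0$, this proves the upper bound. The statement about $\Delta_2^*$ is Theorem~\ref{thm:value}.
\end{proof}

For uniform values on $[0,1]$ and a fixed fee, the optimal gain is asymptotically $\sqrt{2\kappa}/6$. The construction uses on the order of $\kappa^{-1/4}$ cells. Each bid lies close to a boundary of the rival's partition, and the verification fee limits how fast the cells can widen away from the ends of the support.

\begin{remark}[Equilibrium selection]
Zero effort is a strict best response in Step 1, but we do not claim that this equilibrium is unique. The lower bound lets the seller select it. The upper bound covers all equilibria.
\end{remark}

\section{Conclusion}

Costly verification changes the optimal disclosure policy, but distribution-free conclusions survive. Under symmetric disclosure and a fixed fee, withholding information is worth at most $C_N$ fees. Continuous priors supported on a half-line attain this bound as the fee vanishes, and the heavy-tailed markets of Section~5 attain its limit $\pi^2/6$. The seller approaches these values by spreading top values thinly across many signals. With two bidders and a smooth bounded prior, she can gain a larger order of magnitude by treating them differently.

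The bound of Section~3 holds at every cost, while the optimality results are asymptotic. All of them concern an auction without a reserve and a technology that reveals either everything or nothing. The exact optimum at a fixed cost and market size remains open, as does the value of asymmetric disclosure with three or more bidders.

\end{document}
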